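\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{appxlem}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title[Posterior consistency for drift estimation]{A short proof of posterior
consistency for non-parametric Bayesian drift estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M05}

\keywords{Discrete-time observations; Drift coefficient; Pinsker's inequality;
Posterior consistency; Stochastic differential equation}

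\begin{abstract}
Gugushvili and Spreij proved posterior consistency for the drift coefficient of
a discretely observed stochastic differential equation, when the drift has at
most linear growth. We give a short, self-contained proof that covers their
one-dimensional and multidimensional theorems at once. It needs no continuity of
the drift coefficients, so that their equicontinuity and smoothness conditions
can be dropped.
\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Let $W$ be a Brownian motion in $\R^d$, and let $X$ solve the stochastic
differential equation
\begin{equation}
\label{sde}
\dd X_t=b(X_t)\,\dd t+\dd W_t,
\end{equation}
where $b:\R^d\to\R^d$ is a Borel function of at most linear growth. We take $X$
to be the coordinate process on the space of continuous paths, and we use the
following textbook facts; see Corollary 3.5.16, Propositions 5.3.6 and 5.3.10
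and Theorem 5.4.20 in \cite{karatzas}. For each starting point $x$, equation
\eqref{sde} has a weak solution, whose law $P_b^x$ is unique. These laws form a
Markov family. On $\sigma(X_s,s\leq t)$, the density of $P_b^x$ with respect to
the Wiener measure started at $x$ is given by Girsanov's formula
\begin{equation}
\label{girsanov}
\exp\left(\int_0^t b(X_s)\cdot\dd X_s-\frac12\int_0^t\|b(X_s)\|^2\,\dd s\right).
\end{equation}
We write $P_t^b(x,\cdot)$ for the transition probabilities and $P_t^bf(x)$ for
the integral of $f$ against them. As \eqref{girsanov} is positive,
$P_t^b(x,\cdot)$ is equivalent to the Lebesgue measure for $t>0$, and hence so
is any invariant distribution $\mu_b$. Their densities $p_b(t,x,\cdot)$ and
$\pi_b$ can therefore be taken positive and finite. The law of the solution
started from $\mu_b$ is denoted by $P_b$.

The statistical problem is to recover an unknown drift $b_0$ from observations
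$Y_i=X_{i\Delta}$, $i=0,\ldots,n$, generated under $P_{b_0}$. A prior
distribution $\Pi$ on a class $\cX$ of drift coefficients leads to the posterior
\begin{equation}
\label{bayes}
\Pi_n(B)=\frac{\int_B L_n(b)\,\Pi(\dd b)}{\int_{\cX}L_n(b)\,\Pi(\dd b)},
\qquad
L_n(b)=\frac{\pi_b(Y_0)}{\pi_{b_0}(Y_0)}
\prod_{i=1}^n\frac{p_b(\Delta,Y_{i-1},Y_i)}{p_{b_0}(\Delta,Y_{i-1},Y_i)}.
\end{equation}
The denominator is positive and has expectation one, so $\Pi_n$ is almost surely
well-defined. One would like $\Pi_n$ to concentrate around $b_0$ as
$n\to\infty$. For infinite-dimensional parameters this can fail, see
\cite{diaconis}.

For uniformly bounded and locally uniformly equicontinuous drifts on the line,
consistency in a weak topology was obtained by \cite{meulen}, who adapted the
martingale method of \cite{walker} and \cite{tang}. \cite{gs12} replaced
boundedness by linear growth, and also treated drifts of gradient form in
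$\R^d$; for the latter case see \cite{gs14} as well. \cite{koskela} extended the
approach to jump diffusions with uniformly Lipschitz coefficients. The proofs in
these works on diffusions share four stages:
\begin{enumerate}[(i)]
\item a lower bound for the denominator in \eqref{bayes};
\item equicontinuity of the family $\{P_\Delta^bf:b\in\cX\}$;
\item a finite covering of the complement of a neighbourhood of $b_0$;
\item for each set in the covering, a martingale argument applied to the square
root of the numerator in \eqref{bayes}.
\end{enumerate}
Most of the technical work in \cite{gs12} goes into (ii), which is derived from
moment estimates for differences of the densities \eqref{girsanov}.
\cite{koskela} obtain (ii) from a coupling theorem of \cite{wang}, using their
Lipschitz condition. For (iii) and (iv), both papers rely on \cite{meulen}.

In this note we keep (i), and either shorten or remove each of the other stages.
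The entropy inequality that is needed for (i) anyway also gives (ii) in a few
lines, for merely measurable drifts. Stage (iii) disappears: we prove
consistency for the single number $P_\Delta^bf(x)$ and then integrate over $x$.
Stage (iv) becomes a first moment bound, once the numerator and the denominator
in \eqref{bayes} are multiplied by the same explicit product.

Section \ref{main} contains the statement of the theorem, and in Section
\ref{cases} we read off from it the two theorems of \cite{gs12}. Section
\ref{discussion} records the origin of the ideas we use. The proof occupies
Section \ref{proofs} and rests on three lemmas, which are proved in Appendix
\ref{appendix}.

\section{Posterior consistency: general case}
\label{main}

The dimension $d\geq1$ is arbitrary, and $\|\cdot\|$ is the Euclidean norm.

\begin{assump}
\label{standing}
The class $\cX$ consists of Borel functions $b:\R^d\to\R^d$, and
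\begin{enumerate}[(a)]
\item there is a constant $K$ such that $\|b(x)\|\leq K(1+\|x\|)$ for all
$b\in\cX$ and $x\in\R^d$;
\item for each $b\in\cX$, equation \eqref{sde} has an invariant distribution
$\mu_b$;
\item the data are generated under $P_{b_0}$ for some $b_0\in\cX$, and the
sampling interval $\Delta>0$ is fixed.
\end{enumerate}
\end{assump}

\begin{rem}
As in \cite{gs12}, we take for granted the measurability that gives a meaning to
integrals against the prior: $b(x)$, $\pi_b(x)$ and $p_b(\Delta,x,y)$ are
jointly measurable in $b$ and the spatial variables. For a non-measurable subset
of $\cX$, the symbol $\Pi_n$ stands for outer measure. \qed
\end{rem}

Fix a finite Borel measure $\nu$ on $\R^d$. For a bounded Borel function
$f:\R^d\to\R$, define a pseudometric on $\cX$ by
\[
\rho_f(b,\widetilde b)
=\int_{\R^d}|P_\Delta^bf(x)-P_\Delta^{\widetilde b}f(x)|\,\nu(\dd x).
\]

\begin{defin}
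\label{defconsistency}
Let $\mathcal{T}$ be the topology on $\cX$ generated by the pseudometrics
$\rho_f$ with $f$ bounded and continuous. The posterior is consistent at $b_0$
if $\Pi_n(U^c)\to0$, $P_{b_0}$-a.s., for each $\mathcal{T}$-neighbourhood $U$ of
$b_0$.
\end{defin}

Put $\|b\|_{2,\mu}^2=\int\|b(x)\|^2\mu(\dd x)$. Our result is the following.

\begin{thm}
\label{mainthm}
Under Assumption \ref{standing}, let the prior satisfy
\begin{equation}
\label{priorcondition}
\Pi\big(b\in\cX:\|b-b_0\|_{2,\mu_{b_0}}<\varepsilon\big)>0
\quad\text{for all }\varepsilon>0.
\end{equation}
Then for every bounded Borel function $f$,
\begin{equation}
\label{conclusion}
\int_{\cX}\rho_f(b,b_0)\,\Pi_n(\dd b)\to0,\quad P_{b_0}\text{-a.s.}
\end{equation}
In particular, the posterior is consistent at $b_0$.
\end{thm}

\section{Posterior consistency: one-dimensional and multidimensional cases}
\label{cases}

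In \cite{gs12} the measure $\nu$ has full support, and the parameter set is one
of the following.
\begin{enumerate}[(A)]
\item For $d=1$: a locally uniformly equicontinuous family of drifts, all
satisfying $|b(x)|\leq K(1+|x|)$, and each with $b(x)\operatorname{sgn}(x)$
bounded above by a negative constant for large $|x|$.
\item For $d\geq1$: a family of drifts $b=-\nabla V_b$, all satisfying
$\|b(x)\|\leq K_1(1+\|x\|)$ and $|\partial b_i/\partial x_j|\leq K_2$. Each $V_b$
is a $\mathcal{C}^3$-function of at most polynomial growth with $e^{-2V_b}$
integrable, and $b(x)\cdot x\leq-r_b\|x\|^{\alpha_b}$ for large $\|x\|$, where
$r_b>0$ and $\alpha_b\geq1$.
\end{enumerate}
In both cases it is a hypothesis there that the solution is started from its
invariant distribution. The latter has the classical density proportional to
$\exp(2\int_0^xb(y)\dd y)$ in case (A), and to $\exp(-2V_b(x))$ in case (B).
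Thus Assumption \ref{standing} is met. The condition on the prior in both cases
is \eqref{priorcondition}. The topology is defined there by taking the open
$\rho_f$-balls in a larger class of drifts as a subbase, and restricting to the
parameter set. By the triangle inequality, such a ball contains a $\rho_f$-ball
around each of its points, so this topology is $\mathcal{T}$. Hence Theorem
\ref{mainthm} contains Theorems 1 and 2 of \cite{gs12}:

\begin{cor}
In each of the cases (A) and (B), a prior satisfying \eqref{priorcondition}
yields a posterior that is consistent at $b_0$.
\end{cor}

\begin{rem}
Equicontinuity in (A) and the bound $K_2$ in (B) play no role. For example, in
case (A) the prior may be supported on step functions. Remark 11 in \cite{gs12}
lists equicontinuity among the restrictions that the method used there cannot
remove. \qed
\end{rem}

\begin{rem}
In cases (A) and (B) the topology $\mathcal{T}$ is Hausdorff, by Lemmas 1 and 2
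in \cite{gs12}. This is a separate matter from consistency, and we do not use
it. It need not hold under Assumption \ref{standing} alone: on
$\R^2=\mathbb{C}$, the drifts $-x$ and $(-1+2\pi\mathrm{i}/\Delta)x$ have the
same transition probabilities at time $\Delta$. \qed
\end{rem}

\section{Discussion}
\label{discussion}

The closest earlier argument is that of \cite{meulen}. Our Lemma \ref{entropy}
is the computation behind their Lemma 5.1, and our treatment of the denominator
is that of their Lemma 5.2, which follows the pattern set by \cite{schwartz}.
From them, and from \cite{tang}, also comes the idea of using equicontinuity to
separate $P_\Delta^bf$ from $P_\Delta^{b_0}f$ on a small set of starting points.

The remaining tools are familiar in other contexts. The product $M_n$ in Section
\ref{proofs} is the capital of a gambler betting against a hypothesis on a
bounded mean, cf.\ \cite{waudby}; it takes the place of the tests in Schwartz's
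theorem. Combining the theorems of Girsanov and Pinsker is a standard way to
bound total variation distances, see Section 4 of \cite{butkovsky}. Comparison
with a Gaussian law over a short time interval is used, for instance, in
\cite{fournier} and \cite{bras}. The regularity asserted in Lemma \ref{holder}
is not new either, and much finer estimates can be found in \cite{menozzi}. Our
contribution is to observe that these elementary devices, applied at one
starting point at a time, are all that the consistency theorem requires.

We have retained the uniform growth constant $K$, which enters only through
Lemma \ref{holder}. Nor do we obtain contraction rates. For these, in models
with smooth coefficients and reflection at the boundary of a bounded domain, see
\cite{nicklsohl} and \cite{nickl}.

\section{Proofs}
\label{proofs}

Throughout this section, $\ex$ and `almost surely' refer to $P_{b_0}$, and
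$p_b(y,z)$ is short for $p_b(\Delta,y,z)$.

\begin{proof}[Proof of Theorem \ref{mainthm}]
\emph{Step 1: a criterion.} Let $B\subset\cX$ be measurable, and suppose that a
Borel function $h:\R^d\times\R^d\to[-1,1]$ satisfies
\begin{equation}
\label{separation}
\int h(y,z)p_b(y,z)\,\dd z\leq0\quad(y\in\R^d,\ b\in B),
\qquad m:=\ex\,h(Y_0,Y_1)>0.
\end{equation}
We claim that $\Pi_n(B)\to0$ almost surely. Put
\[
\varphi=1+\frac{m}{2}h,\qquad M_n=\prod_{i=1}^n\varphi(Y_{i-1},Y_i),\qquad
\gamma=\ex\log\varphi(Y_0,Y_1).
\]
Since $\log(1+u)\geq u-u^2$ for $|u|\leq1/2$, we have $\gamma\geq m^2/4>0$. As
$M_n$ does not depend on $b$,
\begin{equation}
\label{ratio}
\Pi_n(B)=\frac{\int_Bn^{-2}M_nL_n(b)\,\Pi(\dd b)}
{\int_{\cX}n^{-2}M_nL_n(b)\,\Pi(\dd b)}.
\end{equation}

Consider the numerator. For $b\in B$, \eqref{separation} gives
$\int\varphi(y,z)p_b(y,z)\dd z\leq1$ for every $y$. Integrating out
$y_n,y_{n-1},\ldots,y_0$ in this order, we get
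\[
\ex[M_nL_n(b)]=\int\pi_b(y_0)\prod_{i=1}^n\varphi(y_{i-1},y_i)\,
p_b(y_{i-1},y_i)\,\dd y_n\cdots\dd y_0\leq1.
\]
The numerators in \eqref{ratio} thus have summable expectations, and so they
tend to zero almost surely.

For the denominator, let
$A=\{b\in\cX:\frac{\Delta}{2}\|b-b_0\|_{2,\mu_{b_0}}^2<\gamma\}$, so that
$\Pi(A)>0$ by \eqref{priorcondition}. Fix $b\in A$ and set
$\ell_b=\log(p_{b_0}(Y_0,Y_1)/p_b(Y_0,Y_1))$. The negative part of $\ell_b$ is
integrable, because $\ex\,e^{-\ell_b}=1$. By Lemma \ref{entropy} and
stationarity,
\[
\ex\,\ell_b=\int\KL\big(P_\Delta^{b_0}(y,\cdot),P_\Delta^b(y,\cdot)\big)\,
\mu_{b_0}(\dd y)\leq\frac{\Delta}{2}\|b-b_0\|_{2,\mu_{b_0}}^2<\gamma.
\]
The sequence $(Y_i)$ is ergodic by Lemma \ref{ergodic}, so Birkhoff's theorem
yields
\[
\frac1n\log\big(M_nL_n(b)\big)\to\gamma-\ex\,\ell_b>0\quad\text{almost surely.}
\]
By Fubini's theorem it is then almost surely true that
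$n^{-2}M_nL_n(b)\to\infty$ for $\Pi$-almost all $b\in A$. By Fatou's lemma the
denominator in \eqref{ratio} tends to infinity, and the claim follows.

\smallskip
\emph{Step 2: one starting point.} After an affine change we may suppose that
$0\leq f\leq1$. Fix $x\in\R^d$ and $\varepsilon>0$, and let
\[
a=P_\Delta^{b_0}f(x),\qquad B=\{b\in\cX:P_\Delta^bf(x)>a+3\varepsilon\}.
\]
We show that $\Pi_n(B)\to0$ almost surely. We may assume $a+3\varepsilon<1$,
since otherwise $B$ is empty. Lemma \ref{holder} provides an open ball $I$
around $x$ such that $|P_\Delta^bf(y)-P_\Delta^bf(x)|\leq\varepsilon$ for all
$y\in I$ and $b\in\cX$. Take
\[
h(y,z)=1_I(y)\big(a+2\varepsilon-f(z)\big).
\]
Then $|h|\leq1$, and
\[
\int h(y,z)p_b(y,z)\,\dd z=1_I(y)\big(a+2\varepsilon-P_\Delta^bf(y)\big).
\]
The right-hand side is at most $0$ for $b\in B$, and at least
$\varepsilon1_I(y)$ for $b=b_0$. Hence \eqref{separation} holds with
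$m\geq\varepsilon\mu_{b_0}(I)>0$, and Step 1 applies.

The same argument for $1-f$ deals with the set where
$P_\Delta^bf(x)<a-3\varepsilon$. Letting $\varepsilon$ decrease to zero along a
sequence, we conclude that for each fixed $x$,
\[
g_n(x):=\int_{\cX}|P_\Delta^bf(x)-P_\Delta^{b_0}f(x)|\,\Pi_n(\dd b)\to0
\quad\text{almost surely.}
\]

\smallskip
\emph{Step 3: integration.} By Fubini's theorem, almost surely $g_n(x)\to0$ for
$\nu$-almost all $x$. Since $0\leq g_n\leq1$ and $\nu$ is finite, dominated
convergence gives
\[
\int_{\cX}\rho_f(b,b_0)\,\Pi_n(\dd b)=\int_{\R^d}g_n(x)\,\nu(\dd x)\to0
\quad\text{almost surely,}
\]
which is \eqref{conclusion}. Finally, any neighbourhood $U$ of $b_0$ contains a
set of the form $\{b:\sum_{j=1}^k\rho_{f_j}(b,b_0)<\delta\}$ with $\delta>0$.
Markov's inequality and \eqref{conclusion} then show that $\Pi_n(U^c)\to0$
almost surely.
\end{proof}

\appendix
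\section{}
\label{appendix}

We write $\KL(P,P')=\int\log(\dd P/\dd P')\,\dd P$ for the Kullback-Leibler
divergence, and use two of its standard properties. It does not increase when
both measures are restricted to a smaller $\sigma$-field, by Jensen's
inequality. It also satisfies Pinsker's inequality (Lemma 2.5 in
\cite{tsybakov}): for measurable $g$ with values in $[0,1]$,
\begin{equation}
\label{pinsker}
\left|\int g\,\dd P-\int g\,\dd P'\right|\leq\sqrt{\KL(P,P')/2}.
\end{equation}

\begin{appxlem}
\label{entropy}
Let $\widetilde b$ and $b$ be Borel drifts of at most linear growth, and let
$\ex^x_{\widetilde b}$ denote expectation under $P^x_{\widetilde b}$. For all
$x\in\R^d$ and $t>0$,
\[
\KL\big(P_t^{\widetilde b}(x,\cdot),P_t^b(x,\cdot)\big)\leq
\frac12\,\ex^x_{\widetilde b}\int_0^t\|\widetilde b(X_s)-b(X_s)\|^2\,\dd s.
\]
\end{appxlem}

\begin{proof}
We may assume that the right-hand side is finite. Under $P^x_{\widetilde b}$ we
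have $\dd X_s=\widetilde b(X_s)\dd s+\dd W_s$ for a Brownian motion $W$. By
\eqref{girsanov}, on $\sigma(X_s,s\leq t)$,
\[
\log\frac{\dd P^x_{\widetilde b}}{\dd P^x_b}
=\int_0^t(\widetilde b-b)(X_s)\cdot\dd W_s
+\frac12\int_0^t\|(\widetilde b-b)(X_s)\|^2\,\dd s.
\]
The stochastic integral is square integrable and has mean zero. So the
right-hand side in the lemma equals the divergence between the two laws on
$\sigma(X_s,s\leq t)$. Now restrict them to $\sigma(X_t)$.
\end{proof}

\begin{appxlem}
\label{holder}
Let Assumption \ref{standing}(a) hold, and let $R>0$. There is a constant $C$,
depending only on $K$, $R$, $d$ and $\Delta$, such that
\[
|P_\Delta^bf(x)-P_\Delta^bf(y)|\leq C\|x-y\|^{1/2}
\]
for all $b\in\cX$, all Borel $f:\R^d\to[0,1]$, and all $x,y$ with
$\|x\|,\|y\|\leq R$ and $\|x-y\|\leq\Delta$.
\end{appxlem}

\begin{proof}
Let $0<t\leq\Delta$. Then $P_\Delta^bf=P_t^bg$, where $g=P_{\Delta-t}^bf$ takes
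values in $[0,1]$. Let $Q_t(u,\cdot)$ be the Gaussian law of $u+W_t$, and put
$c=K^2(1+R^2+d\Delta)$. Lemma \ref{entropy} with $\widetilde b=0$ gives, for
$\|u\|\leq R$,
\[
\KL\big(Q_t(u,\cdot),P_t^b(u,\cdot)\big)\leq
\frac{K^2}{2}\int_0^t\ex\big[(1+\|u+W_s\|)^2\big]\,\dd s\leq ct.
\]
Moreover, $\KL(Q_t(x,\cdot),Q_t(y,\cdot))=\|x-y\|^2/(2t)$. Pass from $P_t^bg(x)$
to $P_t^bg(y)$ via $Q_tg(x)$ and $Q_tg(y)$, applying \eqref{pinsker} to each of
the three differences. This gives
\[
|P_t^bg(x)-P_t^bg(y)|\leq\sqrt{2ct}+\frac{\|x-y\|}{2\sqrt t}.
\]
For $x\neq y$, choose $t=\|x-y\|$.
\end{proof}

The last lemma is a standard fact on stationary Markov chains with positive
transition densities. We include the proof for completeness.

\begin{appxlem}
\label{ergodic}
Under $P_{b_0}$, the stationary sequence $(Y_i)_{i\geq0}$ is ergodic.
\end{appxlem}

\begin{proof}
Let $S$ be a shift-invariant event for this sequence, and put
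$g(y)=P_{b_0}^y(S)$. By the Markov property and L\'evy's zero-one law,
$g(Y_n)=P_{b_0}(S\mid Y_0,\ldots,Y_n)\to1_S$ in $L_1$. By stationarity,
\[
\ex|g(Y_1)-g(Y_0)|=\ex|g(Y_{n+1})-g(Y_n)|\to0,
\]
so that $g(Y_1)=g(Y_0)$ almost surely. The pair $(Y_0,Y_1)$ has a positive
Lebesgue density, and therefore $g$ is constant almost everywhere. Hence $1_S$
is almost surely constant.
\end{proof}

\end{document}
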